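# The smallest nontrivial singular value of $s$-hashing matrices with fixed sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $s$-hashing matrix has independent columns, each with exactly $s$ nonzero entries $\pm1/\sqrt s$, with uniformly random positions and signs. Such matrices are used for sketching and for drawing random subspaces in optimization, often with $s$ a small constant. We determine the order of their smallest nonzero singular value when $s\ge3$ is fixed and the matrix is $n\times N$ with $N/n\to\alpha\in(0,\infty)$, for every $\alpha$ other than the $s$-XORSAT threshold $\alpha_s<1$. With probability tending to one, the order is $1/\log n$ if $\alpha>\alpha_s$, and $(s-1)^{\log^*n}/\sqrt{\log n}$ if $\alpha<\alpha_s$, where $\log^*$ is the iterated logarithm. The order of the condition number follows. The proofs turn the known asymptotics of the rank into a constant spectral gap outside a set of coordinates whose connected components have logarithmic size.

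## 1 Introduction

The rank of a very sparse random matrix has a sharp threshold. Fix an integer $s\ge3$, let $\lambda_s$ be the positive solution of

$$\frac{\lambda(e^\lambda-1)}{e^\lambda-1-\lambda}=s,\qquad\text{and put}\qquad \alpha_s=\frac{\lambda_s}{s(1-e^{-\lambda_s})^{s-1}}.\tag{1}$$

This is the satisfiability threshold of random $s$-XORSAT [23]. It is less than one, with $\alpha_3\approx0.918$ and $\alpha_4\approx0.977$. For $\alpha>\alpha_s$, let $\rho=\rho(\alpha)$ be the largest solution of $\rho=1-\exp(-s\alpha\rho^{s-1})$. Let $H\in\mathbb R^{n\times N}$ be an $s$-hashing matrix [17] (see Definition 2.1).

**Theorem 1.1** (Rank [3, 9, 22]). *If $N/n\to\alpha$, then $\operatorname{rank}(H)/n\to R(\alpha)$ in probability, where $R(\alpha)=\alpha$ for $\alpha<\alpha_s$ and*
$$R(\alpha)=\alpha+\rho-s\alpha\rho^{s-1}+(s-1)\alpha\rho^s\qquad\text{for }\alpha>\alpha_s .$$

In [3, 9] this is proved for the rank over $\mathbb F_2$ of the pattern of nonzero entries, which is a lower bound for the real rank. The matching upper bound holds over any field and comes from the size of the 2-core [22]. See also [8].

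**Main goal.** Theorem 1.1 says how many singular values are nonzero, but not how small they can be. Our goal is to find the order of the smallest nonzero one, denoted by $\sigma(H)$. It measures how well the rows of $H$ parametrize the random subspace they span, a quantity that matters in randomized direct search [24]. It also governs the conditioning of least-squares problems involving $H$.

**Brief overview of the bounded-degree regime.** For dense rectangular matrices, the Bai–Yin law [4] keeps the smallest normalized singular value away from zero. When $s$ is fixed, the row degrees are asymptotically Poisson, and every finite tree pattern allowed by the column degrees appears. Rare patterns produce small singular values, as in the Lifshitz tails of random graphs [18]. Exhibiting a pattern bounds $\sigma(H)$ from above. A lower bound is harder, since it must exclude almost null vectors at every scale, while degrees do not concentrate and the matrix may have a large exact kernel.

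**Related works.** Dzahini and Wild [11] study "hashing-like" matrices, which have independent entries and $s$ nonzeros per column on average. Their limit theorems assume that $s/n$ is constant, and they leave the extreme singular values of $s$-hashing matrices as an open question. For sparse matrices with independent entries, the bounds of [5, 10, 15] concern average degrees of order at least $\log n$. With bounded degrees, a constant gap is known for random biregular graphs with unequal degrees [7], where no degree fluctuates.

The closest result is due to Huang, Rudelson and Tikhomirov [16]. Under a structural assumption, they show that a proportional random set of columns of a matrix with bounded column sparsity has smallest singular value tending to zero. Their test vector lives on a tree with two generations of columns, and our construction below the threshold iterates it. The sparsity needed for injectivity on arbitrary subspaces is studied in [6]. To our knowledge, the order of $\sigma(H)$ was not known for any fixed $s\ge3$ and any $\alpha>0$.

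**Contributions.** For fixed $s\ge3$ and $N/n\to\alpha\ne\alpha_s$, Theorems 2.1 and 2.2 show that, with probability tending to one,

$$\sigma(H)\asymp\begin{cases}1/\log n,&\alpha>\alpha_s,\\[2pt] (s-1)^{\log^*n}/\sqrt{\log n},&\alpha<\alpha_s.\end{cases}$$

The first case covers all proportions $N\ge n$ considered in [11], here with $s$ fixed. The lower bounds are proved in three stages.

1. Integrality and a few additional random constraints give a constant spectral gap outside a small exceptional set of coordinates.
2. We have no description of this set. We therefore construct it several times, each time hiding a different part of the graph, and intersect the results. What remains has components of size $O(\log n)$.
3. These components are almost trees and are treated deterministically.

Several ingredients come from elsewhere. The integrality argument is Lück's [20], and improving an approximate rank statement by sprinkling appears in [12]. Lemma 2.1 uses the small-ball method [19]. Lemma 2.2 is a finite form of Nikishin–Maurey factorization [21]; a related factorization is applied to random graphs in [26]. Splitting a graph into a good part and small components goes back to [2], and Lemma 3.2 adapts the tree-graph bounds of [1]. Inverses of trees are studied in [14], and iterated logarithms govern the largest balls of fixed radius in sparse random graphs [13].

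**Organization.** Section 2 states the results and develops the common tools. Section 3 proves the results above and below the threshold. Section 4 lists what remains open.

## 2 Hashing matrices as sparse random graphs

Throughout, $s\ge3$ and $\alpha>0$ are fixed, $N/n\to\alpha$, $q=s-1$ and $d=s\alpha$. "With high probability" (whp) means with probability tending to one. Positive constants $c,C$ may depend on $s$, $\alpha$ and parameters already fixed. Numbered constants depend only on $s$ and $\alpha$.

Logarithms are natural, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most one. The norm $\|\cdot\|$ is Euclidean. The vector $u_{\mathcal S}$ agrees with $u$ on $\mathcal S$ and vanishes elsewhere.

### 2.1 The hashing matrix ensemble

**Definition 2.1.** An *$s$-hashing matrix* $H\in\mathbb R^{n\times N}$ has independent columns. Each is supported on a uniformly random $s$-element subset of the rows, where its entries are $\pm1/\sqrt s$ with independent uniform signs.

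**Theorem 2.1** (Above the threshold). *Let $s\ge3$ be fixed and $N/n\to\alpha\in(\alpha_s,\infty)$. There are $c,C>0$, depending only on $s$ and $\alpha$, such that whp*
$$\frac{c}{\log n}\le\sigma(H)\le\frac{C}{\log n}.$$

**Theorem 2.2** (Below the threshold). *Let $s\ge3$ be fixed and $N/n\to\alpha\in(0,\alpha_s)$. There are $c,C>0$, depending only on $s$ and $\alpha$, such that whp $H$ has full column rank and*
$$c\,\frac{(s-1)^{\log^*n}}{\sqrt{\log n}}\le\sigma(H)\le C\,\frac{(s-1)^{\log^*n}}{\sqrt{\log n}}.$$

**Corollary 2.1.** *The condition number $\|H\|/\sigma(H)$ is whp of order*
$$\frac{(\log n)^{3/2}}{\sqrt{\log\log n}}\qquad\text{and}\qquad\frac{\log n}{(s-1)^{\log^*n}\sqrt{\log\log n}}$$
*under the assumptions of Theorems 2.1 and 2.2, respectively.*

*Proof.* The largest number of nonzero entries in a row is whp of order $\log n/\log\log n$. It lies between $\|H\|^2$ and $s\|H\|^2$, by the Schur test and by considering a single row. ∎

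We work with a slightly more convenient model. Each column has $s$ *half-edges*. Each half-edge lands in an independent uniform row and carries an independent uniform sign. Let $A_{rc}$ be the sum of the signs of the half-edges of column $c$ in row $r$, and let $G$ be the resulting bipartite multigraph.

The graph $G$ is simple with probability bounded away from zero, and on that event $A$ has the conditional law of $\sqrt sH$. So it suffices to prove whp statements for $A$, and in deterministic steps we may assume that $G$ is simple. The two models can be coupled to differ in $o(n)$ columns whp, so Theorem 1.1 holds for $A$. We also use the standard fact that whp $\sum_r\deg(r)^2=O(n)$ and $\max_r\deg(r)\le\log n$.

### 2.2 From rank to well-conditioned coordinates

**Lemma 2.1** (Sprinkling). *For $\gamma,\Gamma>0$ there is $K=K(\gamma,\Gamma)$ with the following property. Let $B$ be a deterministic integer matrix with $\|B\|_F^2\le\Gamma n$, and let $\mathcal F$ be a set of coordinates with $\dim\{u_{\mathcal F}:Bu=0\}\le\gamma n$. Let $h_1,\dots,h_m$ be independent random vectors supported in $\mathcal F$. Assume that whp*
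$$\sum_i|\langle h_i,w\rangle|+\sum_i\mathbb E|\langle h_i,w\rangle|\le\Gamma\sqrt n\,\|w\|\qquad\text{for all }w.\tag{2}$$
*For deterministic $u$, put $\Pi_K(u)=\sum_i\mathbb P(|\langle h_i,u\rangle|>K)$. Then whp every $u$ with $\|Bu\|^2+\sum_i\langle h_i,u\rangle^2\le n$ satisfies*
$$\Pi_K(u)\le C_0\sqrt{\gamma mn}+\gamma n,$$
*where $C_0$ is an absolute constant.*

*Proof.* The product of the nonzero eigenvalues of $B^\top B$ is a positive integer, and their sum is at most $\Gamma n$. Hence at most $\Gamma n/\log(1/t^2)$ of them lie in $(0,t^2)$, for any $0<t<1$. Choose $t$ so that this bound is $\gamma n$.

Let $V$ consist of the vectors $z_{\mathcal F}$, with $z$ in the span of the eigenvectors whose eigenvalues lie in $[0,t^2)$. Then $\dim V\le2\gamma n$. Every $u$ in the statement has a decomposition $u_{\mathcal F}=v+w$ with $v\in V$ and $\|w\|\le\sqrt n/t$.

The sets $\{h:|\langle h,v\rangle|>2K/3\}$, $v\in V$, form a class of VC dimension $O(\gamma n)$. The VC law of large numbers [25, Section 8.3], whose symmetrization proof needs only independence, and the bounded differences inequality give whp
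$$\Pi_{2K/3}(v)\le\#\{i:|\langle h_i,v\rangle|>2K/3\}+C_0\sqrt{\gamma mn}\qquad\text{for all }v\in V.$$
Use (2) and Markov's inequality to pass from $u$ to $v$ on the left and back to $u$ on the right. This gives
$$\Pi_K(u)\le\#\{i:|\langle h_i,u\rangle|>K/3\}+\frac{3\Gamma n}{tK}+C_0\sqrt{\gamma mn}.$$
The first term is at most $9n/K^2$. Now take $K$ large. ∎

Lemma 2.1 will show that each vector of bounded energy has few large coordinates. The next lemma produces one exceptional set that serves all vectors.

**Lemma 2.2** (Factorization). *Let $B$ have $p\le\Gamma n$ columns, and let $\mathcal F\subset\{1,\dots,p\}$. Suppose that every $u$ with $\|Bu\|^2\le n$ has at most $\varepsilon n/2$ coordinates in $\mathcal F$ of modulus greater than $K$. Then there is $\mathcal X\subset\mathcal F$ with $|\mathcal X|\le\varepsilon n$ and*
$$\|u_{\mathcal F\setminus\mathcal X}\|\le C(K,\Gamma)\,\|Bu\|\qquad\text{for all }u.$$

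*Proof.* For $\eta>0$ put $M=B^\top B+\eta I$. Maximize $\log\det(M-W)+\sum_x\log w_x$ over positive diagonal matrices $W=\operatorname{diag}(w_x)\prec M$. At the maximum, $Q=(M-W)^{-1}$ satisfies $Q_{xx}=1/w_x$, so $\operatorname{tr}(QM)=2p$.

Let $u$ be a centered Gaussian vector with covariance $Q/(8\Gamma)$. Then $\|Bu\|^2\le n$ with probability at least $3/4$. Put $\mathcal X=\{x\in\mathcal F:w_x<c\}$, with $c=c(K,\Gamma)$ so small that $\mathbb P(|u_x|\le K)\le1/10$ for $x\in\mathcal X$. With probability at least $4/5$, at least half of the coordinates in $\mathcal X$ exceed $K$ in modulus.

The two events intersect, so $|\mathcal X|\le\varepsilon n$. Moreover, $z^\top Mz\ge c\|z_{\mathcal F\setminus\mathcal X}\|^2$ for all $z$. Let $\eta\to0$ along a sequence on which $\mathcal X$ is constant. ∎

### 2.3 Small connected sets

Order the half-edges in each row uniformly at random. An *exploration* of $G$ is specified by a root vertex and a string of bits. The root is accepted, and accepted vertices are processed in order of acceptance.

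To process a vertex $x$, reveal the number $a_x$ of its unexposed edges and expose them one at a time, in order. Each exposure is a *step* and uses one bit. If the other endpoint is seen for the first time, the bit decides whether it is accepted.

Every connected vertex set is the accepted set of an exploration started at any of its vertices, and this gives it a rooted spanning tree. For a fixed root and string, each step from a column lands in a uniform unprocessed row. Each step from a row exposes a uniform unexposed half-edge.

**Lemma 2.3.** *There are constants $C_1,c_1>0$ with the following properties.*

*(i) Whp every connected set $\mathcal W$ of $k\le\log^2n$ vertices satisfies*
$$\sum_{x\in\mathcal W}\deg(x)\log(e+\deg(x))\le C_1(k+\log n).$$
*It spans at most $C_1(1+k/\log n)$ independent cycles, and at most one if $k\le c_1\log n$.*

*(ii) Let $k\le\log^2n$ and $0<p<1$. Suppose some steps are declared to be hits, according to the steps made so far and a given $\sigma$-field. Assume that, for each fixed root and string, each of the first $\log^3n$ steps is a hit with probability at most $p$, conditionally on that $\sigma$-field and the earlier steps. Then whp the exploration of every connected set of at most $k$ vertices has at most $C_1(k+\log n)/\log(1/p)$ hits.*

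*Proof.* Given the past, $\mathbb P(a_x=a)\le C^a/a!$, and processing $x$ then uses $a$ bits. Summing over roots and strings gives
$$\mathbb E\sum_{|\mathcal W|=k}\ \prod_{x\in\mathcal W}\sqrt{a_x!}\le(n+N)\Big(\sum_{a\ge0}\frac{(2C)^a}{\sqrt{a!}}\Big)^k,$$
where the sum on the left is over rooted connected sets. By Markov's inequality, whp all such sets with $k\le\log^2n$ satisfy
$$\sum_{x\in\mathcal W}(a_x+1)\log(e+a_x+1)\le C(k+\log n).\tag{3}$$
In particular, their explorations take at most $T=\lceil C(k+\log n)\rceil$ steps.

For (ii), a union bound over roots and strings of length $T$ shows that $m$ hits occur within $T$ steps with probability at most $(n+N)\,2^T\cdot2^Tp^m$. This is $O(1/n)$ if $m\log(1/p)\ge2T+2\log n$.

Apply this for each $k$, with a hit being a step that reaches an already accepted vertex, and with $p=\log^4n/n$. The number of hits is the number of independent cycles, which proves the first bound on cycles.

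Apart from the $a_x$ new edges, $x$ has only its parent edge and edges counted as hits. Each hit increases the left side of (3) by $O(\log n)$, so the degree bound follows.

Finally, a minimal connected graph with two independent cycles is a path together with two edges from its ends back to the path. The expected number of these with $k$ vertices is at most $C^kk^2/n$. The sum over $k\le c_1\log n$ tends to zero if $c_1$ is small. ∎

**Lemma 2.4** (Finding a tree). *Fix $b>0$. Consider $m$ independent columns, with $bn\le m\le n/b$, and disjoint deterministic sets $\mathcal I,\mathcal F$ of at least $bn$ rows each. Let $\tau$ be a bipartite tree whose columns have degree $s$, and suppose*
$$\sum_{x\in\tau}\deg_\tau(x)\log(e+\deg_\tau(x))\le c\log n,$$
*where $c=c(s,b)$ is small. Then whp there is a copy of $\tau$ whose leaves lie in $\mathcal F$, and whose other rows lie in $\mathcal I$ and have no further edges to the $m$ columns.*

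*Proof.* Make $\lfloor\sqrt n\rfloor$ attempts. Each starts at an untouched column, processes the non-leaf vertices prescribed by $\tau$, and stops at the first deviation. Whp fewer than $n^{2/3}$ edges are exposed in total.

As long as this holds, a half-edge lands in an untouched row of a prescribed one of $\mathcal I,\mathcal F$ with conditional probability at least $b/2$. A row has exactly $a\le\log n$ unexposed half-edges, all from distinct untouched columns, with conditional probability at least $C^{-a-1}/a!$. Each attempt therefore succeeds with conditional probability at least $n^{-1/4}$ if $c$ is small. ∎

## 3 The smallest nontrivial singular value: two regimes

### 3.1 Behavior above the threshold

In this subsection $\alpha>\alpha_s$. A family of columns *freezes* row $r$ if the basis vector $e_r$ lies in its span. Equivalently, every vector orthogonal to the family vanishes at $r$. Adding columns can only enlarge the frozen set.

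**Lemma 3.1.** *The function $\rho$ is smooth on $(\alpha_s,\infty)$, and $dq(1-\rho)<1$. For each $\varepsilon>0$, the columns of $A$ freeze at least $(\rho-\varepsilon)n$ rows with probability at least $1-e^{-cn}$, for large $n$.*

*Proof.* The number $\lambda=d\rho^q$ is the largest solution of $d=\lambda/(1-e^{-\lambda})^q$, so $\lambda>\lambda_s$. The left side of the equation in (1) is the mean of a Poisson variable conditioned to be at least two, so it is increasing. At $\lambda=q$ it equals $q+q^2/(e^q-1-q)<s$. Thus $\lambda>\lambda_s>q$.

In this range $\lambda/(1-e^{-\lambda})^q$ has positive derivative, so $\rho$ is smooth. Differentiation gives $R'(\alpha)=1-\rho^s$. Also,
$$dq(1-\rho)=\frac{q\lambda e^{-\lambda}}{(1-e^{-\lambda})^q}\le\frac{q^2e^{-q}}{1-qe^{-q}}\le\frac{4e^{-2}}{1-2e^{-2}}<1 .$$

Let $f_t$ be the fraction of rows frozen by the first $t$ columns. Write $\bar e_r$ for the class of $e_r$ modulo their span. Let $\kappa_t$ be the maximum, over nonzero classes $y$, of the fraction of rows with $\bar e_r=\pm y$.

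The next column lies in the span with conditional probability at most $f_t^s+s\kappa_t$. Indeed, if it lies in the span and one half-edge lands in an unfrozen row, then the other half-edges determine the class of that row up to sign.

Fix a small $\delta>0$. If $\kappa_t\ge\delta$, then with probability at least $(\delta/2)^s$ the next column has class $sy$ and freezes at least $\delta n$ new rows. This can happen at most $1/\delta$ times. So, with probability $1-e^{-cn}$, there are at most $\delta^2n$ times $t$ with $\kappa_t\ge\delta$.

Consider the fraction of the last $\lfloor\delta n\rfloor$ columns that lie in the span of their predecessors. By Azuma's inequality it is at most $f_N^s+O(\delta)$. By Theorem 1.1, the formula for $R'$ and bounded differences for the rank, it is at least $\rho^s-O(\delta)$. Both bounds hold with probability $1-e^{-cn}$. Take $\delta$ small. ∎

Choose $\beta>1-\rho(\alpha)$ and $\theta\in(0,1)$ with $dq(\beta+\theta)<1$. Choose $J$ so large that $\alpha(1-3/J)>\alpha_s$ and $\rho(\alpha(1-3/J))>1-\beta$. Split the columns into nearly equal groups $\mathcal C_1,\dots,\mathcal C_J$, with indices taken modulo $J$. Let $\mathcal F_j$ be the set frozen by the columns outside $\mathcal C_j\cup\mathcal C_{j+1}$.

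A *row tree* is a subtree of $G$, rooted at a row, in which every column has a child. A row whose parent belongs to $\mathcal C_j$ is *anchored* if it lies in $\mathcal F_j$.

**Lemma 3.2.** *There are $\delta>0$ and $C_2\ge1$ such that, with $L=\lceil C_2\log n\rceil$, whp every row tree with $L$ rows has more than $\delta L$ anchored rows.*

*Proof.* For $y>0$, give a row tree the weight
$$y^{\#\text{childless rows}}\,(1+y)^{\#\text{other rows}}\,\theta^{\#\text{anchored rows}}.$$
Let $Y$ be the total weight of all row trees with at most $L$ rows.

To estimate $\mathbb EY$, fix the root, the columns of a potential tree and the roles of their half-edges. Recompute the sets $\mathcal F_j$ without these columns. The sets can only shrink, so the weight can only increase. They are now independent of the columns of the tree.

By Lemma 3.1, all the recomputed sets have size at least $(1-\beta)n$, except with probability $e^{-cn}$. The exception is negligible, since there are only $e^{O(\log^2n)}$ potential trees.

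Each column attaches to its parent with probability $1/n$. Each child half-edge lands in a uniform row, so its anchoring factor has mean at most $\beta+\theta$. Summing generation by generation gives $\mathbb EY\le n\sup_h\Phi^{\circ h}(0)+o(1)$, where
$$\Phi(F)=(1+y)\exp\Big(\frac{sN}{n}\big[(1+(\beta+\theta)F)^q-1\big]\Big)-1 .$$
When $y=0$, we have $\Phi(0)=0$ and $\Phi'(0)\to dq(\beta+\theta)<1$. Hence there are fixed $F_*,y>0$ with $\Phi(F_*)\le F_*$ for large $n$. For this $y$, we get $\mathbb EY=O(n)$, and whp $Y\le n^2$.

Now suppose that a row tree has $L$ rows, of which at most $\delta L$ are anchored. Each nonempty set of its rows determines a smallest subtree containing that set and the root. Grouping the sets by this subtree gives
$$Y\ge\theta^{\delta L}\big((1+y)^L-1\big).$$
This exceeds $n^2$ if $\theta^\delta(1+y)>1$ and $C_2$ is large. ∎

**Proposition 3.1.** *Whp there is a set $\mathcal B$ of rows with the following properties.*

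*(a) $\|u_{\mathcal B^c}\|\le C\|A^\top u\|$ for all $u$.*

*(b) All rows outside $\mathcal B$ have degree at most $C$.*

*(c) Every subset of $\mathcal B$ connected through shared columns has fewer than $L$ rows.*

*Proof.* *Step 1: Exceptional sets.* Let $\varepsilon>0$, to be chosen in Step 2. Fix $j$, and condition on the columns outside $\mathcal C_j\cup\mathcal C_{j+1}$. Let $B$ be the transpose of the matrix they form. Let the $h_i$ be the columns in $\mathcal C_{j+1}$, each replaced by zero unless all its half-edges land in $\mathcal F_j$.

The kernel of $B$ vanishes on $\mathcal F_j$. Condition (2) follows from the Cauchy–Schwarz inequality and $\sum_r\deg(r)^2=O(n)$. So Lemma 2.1 applies with any $\gamma>0$.

If a half-edge lands in a row with $|u_r|>K$, then at least one of its two signs makes the inner product exceed $K$ in modulus. Therefore
$$\Pi_K(u)\ge\frac{|\mathcal C_{j+1}|}{2n}\Big(\frac{|\mathcal F_j|}{n}\Big)^{q}\,\#\{r\in\mathcal F_j:|u_r|>K\}.$$
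Take $\gamma$ small and apply Lemma 2.2. Whp there is $\mathcal X_j$ with
$$|\mathcal X_j|\le\varepsilon n,\qquad \|u_{\mathcal F_j\setminus\mathcal X_j}\|\le C\|A_{(j)}^\top u\|\quad\text{for all }u,\tag{4}$$
where $A_{(j)}$ is $A$ without the columns in $\mathcal C_j$. Choose $\mathcal X_j$ as a function of the columns outside $\mathcal C_j$, and take it empty if there is no such set.

*Step 2: Intersection.* For a constant $\Delta$, put
$$\mathcal B=\{r:\deg(r)>\Delta\}\cup\bigcap_{j=1}^J(\mathcal F_j^c\cup\mathcal X_j).$$
Property (b) is immediate, and (a) follows by summing (4) over $j$.

If (c) fails, then some $L$ rows of $\mathcal B$, together with at most $L$ columns, form a connected set. Explore it from a row and discard the childless columns, obtaining a row tree. By Lemma 2.3(i), we can fix $\Delta$ so that at most $\delta L/2$ of its rows have degree above $\Delta$. Any other anchored row whose parent is in $\mathcal C_j$ must lie in $\mathcal X_j$.

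For each $j$, call a step a hit if it leads from a column of $\mathcal C_j$ to a row of $\mathcal X_j$. Given the columns outside $\mathcal C_j$ and the earlier steps, a hit has probability at most $2\varepsilon$. By Lemma 2.3(ii), if $\varepsilon$ is small, then whp every such exploration has at most $\delta L/(2J)$ hits for each $j$. The tree thus has at most $\delta L$ anchored rows, contrary to Lemma 3.2. ∎

#### Proof of Theorem 2.1

*Lower bound.* Let $A_{\mathcal B}$ be the submatrix formed by the rows in $\mathcal B$. It is block diagonal, with fewer than $L$ rows in each block. By Lemma 2.3(i), the graph of each block has $O(\log n)$ vertices, and hence at most $g=O(1)$ independent cycles.

Two perfect matchings of a subgraph differ by an element of the cycle space. So every minor of a block is an integer of modulus at most $2^g$. By Cramer's rule, the inverse of a nonsingular submatrix of maximal size has norm at most $2^gL$. By interlacing, all nonzero singular values of $A_{\mathcal B}$ are at least $1/(2^gL)$.

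By (a), (b) and the Schur test, $\|A^\top u_{\mathcal B^c}\|\le C\|A^\top u\|$. Hence $\|A^\top u_{\mathcal B}\|\le C\|A^\top u\|$, and
$$\operatorname{dist}(u,\ker A^\top)\le\|u_{\mathcal B^c}\|+2^gL\,\|A^\top u_{\mathcal B}\|\le C\log n\,\|A^\top u\|.$$
This says that $\sigma(A)\ge c/\log n$.

*Upper bound.* Condition on the columns outside $\mathcal C_1\cup\mathcal C_2$. Whp they freeze a set $\mathcal F_1$ of linear size, and miss a set $\mathcal I$ of rows of linear size altogether.

Apply Lemma 2.4 to $\mathcal C_1\cup\mathcal C_2$. It gives a path $c_0,r_1,c_1,\dots,r_k,c_k$ with $k\ge c\log n$. Each $r_i$ has degree two in $G$, and all other half-edges of the columns $c_i$ land in $\mathcal F_1$.

The rows $r_1,\dots,r_k$ are then frozen successively. So every vector supported on them is orthogonal to $\ker A^\top$. With suitable signs, the vector $u_{r_i}=\pm\sin(\pi i/(k+1))$ satisfies $\|A^\top u\|\le\pi\|u\|/(k+1)$. Hence $\sigma(A)\le C/\log n$. ∎

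### 3.2 Behavior below the threshold

Now let $\alpha<\alpha_s$. The coordinates of interest are the columns, so we must hide rows. Some care is needed to avoid creating a kernel of linear dimension.

Split the rows into nearly equal blocks $\mathcal D_1,\dots,\mathcal D_J$, where $J=J(s,\alpha)$ is a new large constant. A column is *conflicting* if two of its half-edges land in the same block. Let $\mathcal H_j$ be the set of rows of $\mathcal D_j$ that meet no conflicting column. Let $B_j$ be $A$ with the rows in $\mathcal H_j$ replaced by zero. Every column has at most one half-edge in $\mathcal H_j$.

Let $\mathscr V_j$ be the $\sigma$-field generated by the blocks of all half-edges, the set $\mathcal H_j$, and the rows and signs of the half-edges outside $\mathcal H_j$. The set $\mathcal H_j$ is determined by the blocks and by the rows of the conflicting columns. Consequently, **given $\mathscr V_j$, the remaining half-edges are independent and uniform in $\mathcal H_j$.**

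Whp there are at least $c(J)n$ such half-edges. To see this, count the rows of $\mathcal H_j$ of degree one and use bounded differences.

**Lemma 3.3.** *If $J$ is large, the following holds for each $j$ and each fixed $M\ge J$. Let $\mathcal E$ be a deterministic set of at most $2n/M$ rows. Then whp the matrix obtained from $B_j$ by deleting the rows in $\mathcal E$ has a kernel of dimension at most $n/M^2$.*

*Proof.* The constants in this proof do not depend on $J$ or $M$. Let $\mathcal K$ be the union of the supports of the kernel vectors. We show that $|\mathcal K|\le n/M^2$.

*Step 1: A first bound.* Fix $\alpha'\in(\alpha,\alpha_s)$. Add independent columns until there are $N'=\lfloor\alpha'n\rfloor$, and delete all rows in $\mathcal D_j\cup\mathcal E$. By Theorem 1.1, the resulting kernel has dimension at most $5n/J$ whp.

Let $\ell_t$ count those among the first $t$ columns that lie in the span of the other $t-1$. Then $\ell_t$ is nondecreasing and $\ell_N\ge|\mathcal K|$. Given the multiset of the first $t$ columns and all later columns, column $t$ lies in the span of its predecessors with probability $\ell_t/t$. Azuma's inequality in reversed time gives whp
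$$\frac{5n}J\ge\sum_{t=N+1}^{N'}\frac{\ell_t}{t}-o(n)\ge\frac{N'-N}{N'}\,|\mathcal K|-o(n).$$
Thus $|\mathcal K|\le Cn/J$.

*Step 2: Intermediate sizes.* No row outside $\mathcal H_j\cup\mathcal E$ contains exactly one half-edge of $\mathcal K$. We count the sets of $k=\kappa n$ columns with this property, for $M^{-2}\le\kappa\le C/J$.

Suppose that such a set has $h$ half-edges in $\mathcal H_j\setminus\mathcal E$, $g$ in $\mathcal E$, and $m=sk-h-g$ elsewhere. Then $h\le k$, and the last $m$ half-edges occupy at most $m/2$ rows. The expected number of such sets is therefore at most
$$\binom Nk3^{sk}\Big(\frac2J\Big)^h\Big(\frac2M\Big)^g2^m\Big(\frac mn\Big)^{m/2}\le C^kJ^{-h}\kappa^{(sk-h)/2-k}\le C^kJ^{-h}\kappa^{(k-h)/2}.$$
Here we used $1/M\le\sqrt\kappa$ and $s\ge3$. The last expression is at most $(C/\sqrt J)^k$. For large $J$, its sum over $k,h,g$ tends to zero. ∎

**Proposition 3.2.** *Whp there is a set $\mathcal B$ of columns with the following properties.*

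*(a) $\|v_{\mathcal B^c}\|\le C\|Av\|$ for all $v$.*

*(b) Every subset of $\mathcal B$ connected through shared rows has at most $\log n$ columns.*

*Proof.* *Step 1: Exceptional sets.* Fix $j$ and $\varepsilon>0$. Split the rows into $M\ge J$ nearly equal sets $\mathcal E_1,\dots,\mathcal E_M$.

For each $i$, condition on $G$ and on the signs outside $\mathcal E_i$. Apply Lemma 2.1 with $\gamma=M^{-2}$ and with $\mathcal F$ the set of all columns. The rows of $B_j$ outside $\mathcal E_i$ form $B$, and the rows in $\mathcal E_i$ are the random vectors. The kernel condition is Lemma 3.3, and (2) follows from $\|Aw\|_1\le s\|w\|_1$.

Suppose that a row outside $\mathcal H_j$ meets a column $c$ with $|v_c|>K$. With fresh signs, its inner product with $v$ exceeds $K$ in modulus with probability at least $1/2$. Sum the conclusion of Lemma 2.1 over $i$. Whp, whenever $\|B_jv\|^2\le n$, there are at most $Cn/\sqrt M$ such rows, with $C$ independent of $M$.

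Each column meets a row outside $\mathcal H_j$, and $\sum_r\deg(r)^2=O(n)$. By Cauchy–Schwarz, at most $Cn/M^{1/4}$ columns have $|v_c|>K$. Take $M$ large and apply Lemma 2.2. We obtain a $\mathscr V_j$-measurable set $\mathcal X_j$ with $|\mathcal X_j|\le\varepsilon n$ such that whp
$$\|v_{\mathcal X_j^c}\|\le C\|B_jv\|\qquad\text{for all }v.$$
Then $\mathcal B=\bigcap_j\mathcal X_j$ satisfies (a).

*Step 2: Connected sets use many hidden rows.* Put $L=\lceil\log n\rceil$. Let $U$ be any connected set of $L$ columns, and let $\mathcal W$ consist of $U$ and its rows. Explore $\mathcal W$ from a column.

By Lemma 2.3(i), there is $\Delta=\Delta(s,\alpha)$ such that the rows of $\mathcal W$ with degree above $\Delta$ have total degree at most $L/3$. Hence at least $L/(2\Delta)$ rows have a child in the spanning tree.

Adding to $\mathcal W$ all columns adjacent to its rows gives a connected set of size $O(L)$. In an exploration of this larger set, call a step from a column a hit if it lands in a block that already contains an exposed half-edge of that column. A hit has conditional probability at most $2s/J$.

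A conflicting column either produces a hit, or has two half-edges exposed before it is processed and so closes a cycle. By Lemma 2.3, if $J$ is large, at most $L/(4s\Delta)$ conflicting columns meet the rows of $\mathcal W$. Consequently, for some $j$, at least $L/(4\Delta J)$ rows of $\mathcal H_j$ have a child in the spanning tree of $\mathcal W$. This step fixes $J$, independently of $\varepsilon$.

*Step 3: Hidden rows rarely lead to exceptional columns.* Now call a step a hit if it leads from a row of $\mathcal H_j$ to a column of $\mathcal X_j$. Given $\mathscr V_j$ and the past, a step from $\mathcal H_j$ is uniform among the unexposed half-edges in $\mathcal H_j$. At most $\varepsilon n$ of these belong to $\mathcal X_j$.

On the $\mathscr V_j$-measurable event that $\mathcal H_j$ contains at least $c(J)n$ half-edges, a hit therefore has probability at most $2\varepsilon/c(J)$. For small $\varepsilon$, Lemma 2.3(ii) shows that whp every $\mathcal W$ as above has fewer than $L/(4\Delta J)$ hits, for each $j$. By Step 2, $U$ cannot be contained in $\mathcal B$. ∎

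The iterated logarithm comes from the following deterministic inequality. Put
$$\|f\|_*^2=\sum_{r:\,\deg(r)>0}\frac{f_r^2}{\deg(r)}.$$
Then $\|Av\|_*\le\|Av\|$, and Cauchy–Schwarz in each row gives $\|Av\|_*\le\sqrt s\,\|v\|$.

**Lemma 3.4.** *Suppose that $G$ is simple and satisfies Lemma 2.3(i), and that $n$ is large. If $v$ is supported on a connected set $U$ of at most $\log n$ columns, then*
$$\|v\|\le C\,q^{-\log^*n}\sqrt{\log n}\,\|Av\|_*.\tag{5}$$

*Proof.* Put $\ell=\log^*n$, and let $G_U$ be the graph formed by $U$ and its rows. Degrees always refer to $G$. Lemma 2.3(i) gives a number $\Lambda=C\log n\ge\log n$ with
$$\sum_{r\in G_U}\deg(r)\log(e+\deg(r))\le\Lambda.\tag{6}$$

*Step 1: At most one cycle per component.* Assume first that no subgraph of $G_U$ has more edges than vertices. This step uses (6) but not connectedness. Orient the edges so that each vertex has at most one outgoing edge, leading to its *parent*.

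Each column then has at least $q$ child rows. If $r$ is a child of $c$, all other columns of $U$ meeting $r$ are children of $r$. With $f=Av$, it follows that
$$|v_c|\le\frac1q\sum_{r\to c}\Big(|f_r|+\sum_{c'\to r}|v_{c'}|\Big).$$

Let $\mathcal R_k(c)$ be the set of rows whose $(2k-1)$st ancestor is $c$. Put $Z_k(c)=\sum_{r\in\mathcal R_k(c)}\deg(r)$ and $Z_0(c)=1$. Iterating the inequality leaves a remainder of at most $q^{-k}\|v\|_1$ after $k$ rounds, so
$$|v_c|\le\sum_{k\ge1}q^{-k}\sum_{r\in\mathcal R_k(c)}|f_r|.$$
For fixed $k$, the sets $\mathcal R_k(c)$ are disjoint. Cauchy–Schwarz and the triangle inequality give
$$\|v\|\le\|f\|_*\sum_{k\ge1}q^{-k}\max_cZ_k(c)^{1/2}.\tag{7}$$

Fix $c$, and consider the indices with $Z_k>0$. Since $|\mathcal R_k|\le sZ_{k-1}$, Jensen's inequality and (6) give
$$Z_k\log\frac{Z_k}{sZ_{k-1}}\le\Lambda.$$
Thus $x_k=\Lambda/Z_k\ge1$ satisfies $x_{k-1}\le sx_ke^{x_k}\le e^{sx_k}$, and $y_k=2sx_k$ satisfies $y_{k-1}\le e^{y_k}$.

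Since $y_0\ge\log n$, we get $\log^*y_k\ge\ell-1-k$. Also $y\ge c\,q^{4\log^*y}$ for all $y\ge1$. Hence
$$Z_k\le C\,q^{-4(\ell-k)_+}\log n.$$
Inserting this in (7) proves (5).

*Step 2: Removing extra cycles.* In general, define the *excess* of $G_U$ as the maximum of (edges minus vertices) over its subgraphs, including the empty one. It is $O(1)$ by Lemma 2.3(i).

If the excess is positive, take a minimal subgraph $G'$ with more edges than vertices. It is connected and has two independent cycles, so it contains at least $c_1\log n/(s+1)$ columns. Remove from $U$ the column of $G'$ at which $|v_c|$ is smallest. This lowers the excess. Indeed, a subgraph avoiding that column meets $G'$ in a proper subgraph, so adjoining $G'$ raises its value of (edges minus vertices) by at least one.

After $O(1)$ removals we obtain a restriction $v'$ of $v$ to which Step 1 applies, with $\|v-v'\|\le C\|v\|/\sqrt{\log n}$. Therefore
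$$\|v\|\le Cq^{-\ell}\sqrt{\log n}\,\Big(\|Av\|_*+\frac{C\|v\|}{\sqrt{\log n}}\Big)+\frac{C\|v\|}{\sqrt{\log n}}.$$
Since $\ell\to\infty$, the terms containing $\|v\|$ on the right can be absorbed. ∎

#### Proof of Theorem 2.2

*Lower bound.* With $\mathcal B$ as in Proposition 3.2,
$$\|Av_{\mathcal B}\|_*\le\|Av\|+\sqrt s\,\|v_{\mathcal B^c}\|\le C\|Av\|.$$
Distinct components of $\mathcal B$ meet disjoint sets of rows. Apply Lemma 3.4 to each component and sum the squares. Together with Proposition 3.2(a), this gives
$$\|v\|\le Cq^{-\log^*n}\sqrt{\log n}\,\|Av\|\qquad\text{for all }v.$$
In particular, $A$ has full column rank.

*Upper bound.* Given positive integers $m_1,\dots,m_k$, build a tree from a root column at level $0$. Each column has degree $s$. For $1\le i\le k$, each child row of a column at level $i-1$ has $m_i$ child columns, which are at level $i$. The child rows of the columns at level $k$ are leaves. Level $i\ge1$ has $Z_i=sq^{i-1}m_1\cdots m_i$ columns.

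On a copy of this tree in $G$, put $v=1$ at the root and $|v_c|=1/(m_1\cdots m_i)$ at level $i$. Choose the signs so that $Av$ vanishes at every non-leaf row. Then $\|v\|\ge1$ and
$$\|Av\|^2=\frac{qZ_k}{(m_1\cdots m_k)^2}=\frac{s^2q^{2k-1}}{Z_k}.\tag{8}$$

We choose the $m_i$ as a decreasing tower. Let $T_0=1$, $T_{i+1}=2^{T_i}$ and $P_i=\prod_{0\le h<i}qT_h$. For a small constant $a>0$, let $k$ be the largest integer with $sP_{k-1}\le a\log n$. Put
$$m_1=\Big\lfloor\frac{a\log n}{sP_{k-1}}\Big\rfloor,\qquad m_i=T_{k-i}\quad(2\le i\le k).$$
Then $1\le m_1\le qT_{k-1}$ and $\frac a2\log n\le Z_k\le a\log n$. Since $T_{k-2}\le\log n$, we also have $k\le\log^*n+O(1)$.

For $i<k$, we have $\log(2m_i)\le Cm_{i+1}$ and $Z_im_{i+1}=Z_{i+1}/q$. Since $Z_{i+1}\ge2Z_i$, the sum in Lemma 2.4 is at most
$$C\sum_iZ_i\log(2m_i)\le CZ_k\le Ca\log n.$$
For small $a$, that lemma provides a copy of the tree whp, with $\mathcal I$ and $\mathcal F$ the two halves of the rows. Because $A$ has full column rank, (8) gives $\sigma(A)\le Cq^{\log^*n}/\sqrt{\log n}$. ∎

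## 4 Conclusion

For fixed $s\ge3$ and proportional dimensions with $\alpha\ne\alpha_s$, the order of the smallest nontrivial singular value of an $s$-hashing matrix is attained on a subgraph of logarithmic size. Above the threshold this subgraph is a path of rows of degree two. Below the threshold it is a tree whose branching numbers form a tower. The factor $(s-1)^{\log^*n}$ is an asymptotic effect and is effectively constant at practical sizes.

We have not determined the leading constants or the behavior at $\alpha=\alpha_s$. The results also do not cover slowly growing $s$, or hashing-like matrices with independent entries and bounded $s$.
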